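# Universal confidence sets for a star-unimodal regression mode: the exact price of an unknown design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-sample confidence sets for the mode of a regression function with random design in dimension $d\ge2$ and responses in $[0,1]$. The regression function is only assumed to be non-increasing along rays from its mode. For a fixed design, or an unrestricted random design, no such set can shrink. Given a bound on the $s$-Hölder norm of the design density, we construct a set that is valid for every sample size and needs no derivative bound or growth function for the regression. At a peak of unknown order $p\ge1$ where the design density is positive, its diameter is of order
$$n^{-1/(2p+d)}\ \text{ if } s>s_*,\qquad (\log n/n^2)^{s/((d-1)(p-s))}\ \text{ if } s\le s_*,\qquad s_*=\frac{p(d-1)}{4p+3d-1}.$$
For confidence levels above $1/2$ and sufficiently large class constants, both rates are optimal, including the logarithm. We also treat functions with finitely many peaks of a common order.

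## 1. Introduction

Let $(X_i,Y_i)$, $i\le n$, be independent copies of a random vector $(X,Y)\in\mathbb R^d\times[0,1]$, where $X$ has an unknown density $g$. We want to locate the maximum of
$$m(x):=E(Y\mid X=x) \tag{1.1}$$
by a random set with a prescribed coverage probability for each $n$. Such universal confidence sets go back to Pflug [Pf03] and Vogel [Vog08].

Sinotina and Vogel [SV12] derived them for $d=1$ from the Nadaraya–Watson estimator. Their radius involves a lower bound for $g$, bounds for the second derivatives of $g$ and $mg$, and a growth function for $m$. These quantities are rarely known. Vogel [Vog11] showed how to estimate or avoid the growth function, but a uniform error bound for the estimated objective is still required. We ask how much of this knowledge is needed once $m$ is known to be unimodal.

On the line, shape information can replace derivative bounds. This underlies the multiscale tests of Dümbgen and Spokoiny [DS01] and the locally optimal intervals of Cai, Chen and Zhu [CCZ24] for convex functions. For multivariate densities, Eckle et al. [EBD16] test monotonicity along rays in wedges and locate quadratic modes up to logarithmic factors. Paul and Kuchibhotla [PK25] give finite-sample confidence sets for modes of distributions, with rates in the univariate case. Arias-Castro, Qiao and Zheng [AQZ21] estimate a density mode without knowing the order of the peak.

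Multivariate regression has an additional difficulty. A local average weights the rays according to $g$, and the weights change with the radius. Thus $m$ may decrease along every ray from a point while its local averages increase, as in Simpson's paradox.

We determine the exact cost of this effect. Prior bounds on the smoothness and growth of $m$, and a prior lower bound for $g$, can all be dropped. Some restriction on the design must stay. The optimal diameter then depends on the *assumed* smoothness of $g$, even when the true $g$ is constant around the peak. To our knowledge, neither the upper nor the lower bounds were known. They contrast with $L^2$ confidence balls for a smooth regression function, which need no design smoothness (Aronow and Lopatto [AL26]).

That the design can matter for inference on a rough regression is the insight of Robins and Ritov [RR97]. Estimating a squared norm to bound a bias follows Robins and van der Vaart [RV06], and our two-block statistic has the same form as that of [AL26]. Correlated perturbations of two nuisance functions appear in [RTLV09]. Two steps are particular to our problem. In the upper bound, monotonicity lets observations far from the peak control the roughness of $m$ close to it. In the lower bound, a mixture over many nearly independent false modes produces the logarithm.

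Section 2 gives the definitions and the impossibility results. Section 3 constructs the confidence set, and Section 4 proves its optimality. Section 5 treats several peaks. We finish with the choice of the bandwidth.

## 2. Universal confidence sets and the design

Throughout, $d\ge2$, $D:=d-1$ and $\chi:=[0,1]^d$. We write $\|\cdot\|$ for the maximum norm, $U_r(x)$ for its closed balls, and $|\cdot|$ for the Euclidean norm or the volume of a set.

For $s>0$ put $q:=\lceil s\rceil-1$ and $s':=\min(s,1)$. The $C^s$ norm is the maximum of the supremum norms of the derivatives of order at most $q$ and the $(s-q)$-Hölder constants of those of order $q$. Let $\mathcal P(s,L)$ be the class of laws of $(X,Y)$ with $\|g\|_{C^s(\mathbb R^d)}\le L$. Each law is taken together with a Borel version $m:\mathbb R^d\to[0,1]$ of (1.1).

A point $\theta\in\chi$ is an *$a$-mode* if $r\mapsto m(\theta+rw)$ is non-increasing on $[0,a]$ whenever $\|w\|=1$. It is a *centre* if this holds for all $a$, and then $m$ is called *star-unimodal*. Every centre is a maximizer. For quasi-concave $m$, every global maximizer lying in $\chi$ is a centre.

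A random closed set $\mathcal C_n\subset\chi$ is a *universal confidence set* (UCS) of level $1-\alpha$ for $\mathcal P(s,L)$ if
$$P(\theta\in\mathcal C_n)\ge1-\alpha\quad\text{for all }P\in\mathcal P(s,L)\text{ and all centres }\theta\text{ of }m. \tag{2.1}$$

We call $\theta\in\chi$ a *peak of order $p\ge1$* with constant $A\ge1$ if
$$g(\theta)\ge A^{-1},\qquad A^{-1}\|y-\theta\|^p\le m(\theta)-m(y)\le A\|y-\theta\|^p\quad\text{on }U_{1/A}(\theta). \tag{2.2}$$
This condition is used only to measure the size of a confidence set. Let $\mathcal P(s,L,p,A)$ consist of the laws in $\mathcal P(s,L)$ with a centre satisfying (2.2). With $s_*:=pD/(4p+3d-1)$, define
$$b_n:=n^{-1/(2p+d)},\qquad \delta_n:=\Big(\frac{\log n}{n^2}\Big)^{1/D},\qquad 
\rho_n:=\begin{cases}b_n,&s>s_*,\\ \delta_n^{s/(p-s)},&s\le s_*.\end{cases}$$
For $s<p$ and large $n$, $\rho_n$ is the larger of the two expressions. Note that $s_*<p/3$.

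We first show why randomness and regularity of the design are both needed. Part (a) adapts the non-collinearity argument of Lee and Valiant [LV16, Example 1.5]. Part (b) uses a resampling argument as in Barber [Bar20].

**Theorem 2.1** *Assume that $Y$ is binary.*

*(a) Let the design points be fixed, and let $\mathcal C_n$ cover each centre of each star-unimodal function with probability at least $1-\alpha$. Then, whatever the true $m$ is, $P(x\in\mathcal C_n)\ge1-\alpha$ for almost all $x\in\chi$.*

*(b) Let the design be random, and let this coverage hold for all $C^\infty$ design densities. Then $P(x\in\mathcal C_n)\ge1-\alpha$ for all $x\in\chi$ and all $P$ with a design density.*

*In both cases $E|\mathcal C_n|\ge1-\alpha$.*

**Proof.** (a) For almost every $x$, distinct design points lie on distinct open rays from $x$. Let $m'$ equal $m(X_i)$ on the ray through $X_i$, one at $x$, and zero elsewhere. Then $x$ is a centre of $m'$, and the data have the same law under $m$ and $m'$.

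(b) Draw $(X_i',Y_i')$, $i\le M$, independently from $P$. Given these, let $P'$ be the law of $(X_I'+\zeta W,Y_I')$, where $I$ is uniform on $\{1,\dots,M\}$ and $W$ has a smooth density on the unit ball. With probability tending to one as $\zeta\to0$, the $\zeta$-balls around the $X_i'$ lie in disjoint cones with apex $x$. Then $P'$ has a regression function with centre $x$, as in (a).

Averaged over the draw, $P'^n$ is within total variation $n^2/M$ of the law of $n$ independent copies of $(X+\zeta W,Y)$. The latter tends to $P^n$ in total variation. Let $\zeta\to0$ and then $M\to\infty$. □

## 3. Approximation of the mode

Fix $a\in\{1,\frac12,\frac14,\dots\}$; for unimodal functions we take $a=1$. Take three disjoint blocks of $\nu:=\lfloor n/3\rfloor$ observations. Block 3 supplies an integer $\hat\jmath$, specified at the end of the paper. Divide $\chi$ into closed *grid cubes* of side $n^{-5}$.

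Let $x$ be the midpoint of a grid cube, and let $j,l\ge1$ with $2^{1-j}\le a$. A *cell* with apex $x$ and type $(j,l)$ is a set
$$S=\{x+rw:\ r\in I,\ w\in Q\}.$$
Here $I$ is one of the $2^l$ equal subintervals of $(2^{-j},2^{1-j}]$, and $Q$ is one of the $2^{lD}$ equal subcubes of a face of $[-1,1]^d$. Each apex has $2d\,2^{ld}$ cells of this type. The *bandwidth* of $S$ is $h:=2^{-j-l}$. We have $\operatorname{diam}S\le5h$ and $h^d\le|S|\le4^Dh^d$.

Parametrize $Q$ affinely by $v\in[0,1]^D$, and write $v(y)$ for the parameter of the ray through $y\in S$. The radial average of a function $u$ is
$$(\mathcal R_Su)(v):=\int_Iu(x+rw(v))\,r^Ddr\Big/\int_Ir^Ddr .$$
It satisfies $|S|^{-1}\int_Su(y)\varphi(v(y))\,dy=\int(\mathcal R_Su)\varphi\,dv$.

Let $V_k$ be the space of functions on $[0,1]^D$ that are polynomials of degree at most $2q$ on each dyadic cube of side $2^{-k}$. Let $\Pi_k$ be the orthogonal projection onto $V_k$, with kernel $K_k$. For $c\in\{0,\frac1n,\dots,1\}$ define
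$$\bar g_S:=\frac{P(X\in S)}{|S|},\qquad \bar m_S:=E(Y\mid X\in S),\qquad e_{S,k,c}:=\|\Pi_k\mathcal R_S((m-c)g)\|_2,$$
with $\bar m_S:=0$ if $\bar g_S=0$.

Let $N_S$ be the number of points of block 1 in $S$, let $\hat m_S$ be the mean of their responses, and put $\hat g_S:=N_S/(\nu|S|)$. Thus $\hat m_S$ is a Nadaraya–Watson estimator with window $S$. Further, put
$$\hat\Phi_b:=\frac1{\nu|S|}\sum_{i\in\text{block }b}(Y_i-c)1_S(X_i)K_k(v(X_i),\cdot),\qquad \hat e_{S,k,c}:=\langle\hat\Phi_1,\hat\Phi_2\rangle_+^{1/2}.$$
This statistic compares pairs of observations that lie on almost the same ray. Its error will be measured by
$$\sigma_{S,k}^2:=\frac{t_k2^{kD/2}}{nh^d},\qquad t_k:=\begin{cases}(\log n)^{1/2},&2^{kD}\ge n^{3/2},\\(\log n)^2,&\text{otherwise.}\end{cases}$$
We call $(S,k)$ *admissible* if $\sigma_{S,k}\le1$.

**Lemma 3.1** *There are $C_1,n_1$, depending only on $d,s,L$, with the following property. For $n\ge n_1$ and $P\in\mathcal P(s,L)$, with probability at least $1-1/n$,*
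$$|\hat g_S-\bar g_S|<C_1\sigma_{S,0},\qquad|\hat e_{S,k,c}-e_{S,k,c}|<C_1\sigma_{S,k} \tag{3.1}$$
*for all apexes, all $c$, and all admissible $(S,0)$ and $(S,k)$ respectively.*

**Proof.** The number of inequalities is polynomial in $n$. It therefore suffices to prove each outside an event of probability $O(n^{-B})$, for an arbitrary fixed $B$. The bounds below are meant in this sense.

Put $t=\log n$, $N=nh^d$, $J=2^{kD}$, $\sigma=\sigma_{S,k}$ and $e=e_{S,k,c}$. For large $n$, admissibility gives $N\ge t^2$, $J\le N^2$ and $t/N\le\sigma^2$. Bernstein's inequality yields the bound for $\hat g_S$, and also $N_S\le CN$.

Let $\Phi=E\hat\Phi_b$ and $Z_b=\hat\Phi_b-\Phi$. Then $\|\Phi\|_2=e$, $\|\Phi\|_\infty\le C$ and $\|Z_1\|_1\le C$. For fixed $\varphi\in V_k$, Bernstein's inequality gives
$$|\langle Z_b,\varphi\rangle|\le C\big(\|\varphi\|_2\sqrt{t/N}+\|\varphi\|_\infty t/N\big). \tag{3.2}$$
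In particular, $|\langle Z_b,\Phi\rangle|\le C(e\sigma+\sigma^2)$.

Apply (3.2) to an orthonormal basis of $V_k$ whose members are supported on single cubes. This gives $\|Z_1\|_\infty\le C(\sqrt{Jt/N}+Jt/N)$, and hence
$$\|Z_1\|_2^2\le\|Z_1\|_\infty\min(\|Z_1\|_\infty,\|Z_1\|_1)\le CJt/N.$$
Now use (3.2) with $b=2$ and $\varphi=Z_1$, conditionally on block 1. We obtain $|\langle Z_1,Z_2\rangle|\le Ct^2\sqrt J/N$, which is $C\sigma^2$ if $J<n^{3/2}$.

Suppose that $J\ge n^{3/2}$. The probability that one of the $J$ corresponding parts of $S$ holds at least $M$ points of block 1 is at most $J(CN/J)^M\le n^2(Cn^{-1/2})^M$. Taking $M$ to be a large constant, we get $\|Z_1\|_\infty\le CJ/N$ and $\|Z_1\|_2^2\le CJ/N$. Then (3.2) gives
$$|\langle Z_1,Z_2\rangle|\le C(\sqrt{Jt}/N+Jt/N^2)\le C\sigma^2.$$

In both cases $|\langle\hat\Phi_1,\hat\Phi_2\rangle-e^2|\le C(e\sigma+\sigma^2)$, which implies $|\hat e-e|\le C\sigma$. □

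**The confidence set.** For a cell of type $(j,l)$ put
$$\lambda_S:=\log(32d/\alpha)+2\log(1+|j-\hat\jmath|)+(d+1)\,l\log2 .$$
A law $P'\in\mathcal P(s,L)$ is *compatible at $x$* if its parameters satisfy (3.1) for the cells with apex $x$, and also
$$|\hat m_S-\bar m_S(P')|<\sqrt{\lambda_S/(2N_S)} \tag{3.3}$$
for those of these cells with $(S,0)$ admissible and $N_S\ge1$.

A grid cube is *retained* if some law that is compatible at its midpoint has an $a$-mode in the cube. Let $\mathcal C_n$ be the union of the retained cubes. For $n<\max(n_1,2/\alpha)$ put $\mathcal C_n:=\chi$. Given the counts and $\hat\jmath$, retention is an open condition on finitely many statistics, so $\mathcal C_n$ is measurable.

**Lemma 3.2** *For all $n$, all $P\in\mathcal P(s,L)$ and every $a$-mode $\theta$, we have $P(\theta\in\mathcal C_n)\ge1-\alpha$.*

**Proof.** It suffices that $P$ itself is compatible at the midpoint of a grid cube containing $\theta$. Condition on block 3 and on which observations fall in $S$. By Hoeffding's inequality, (3.3) fails with probability at most $2e^{-\lambda_S}$. The sum over all cells with this apex is at most
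$$\frac\alpha8\sum_{j\in\mathbb Z}(1+|j-\hat\jmath|)^{-2}\sum_{l\ge1}2^{-l}\le\frac\alpha2.$$
Lemma 3.1 accounts for the other half. □

To bound the size of $\mathcal C_n$, we must pass from averages weighted by the design to averages that give all rays equal weight. For bounded $f$ on $[0,1]^D$, let $[f]_k$ be the supremum of $\int f\varphi$ over all $\varphi$ with $\|\varphi\|_\infty\le1$ that are polynomials of degree at most $q$ on each dyadic cube of side $2^{-k}$. Put
$$F(f):=\sum_{k\ge0}2^{-ks}[f]_k,\qquad f_S:=\frac{\mathcal R_S((m-c)g)}{\mathcal R_Sg}.$$
Since $|f_S|\le1$, the quantity $F(f_S)$ is bounded by a constant depending only on $s$.

**Lemma 3.3** *Assume that $P\in\mathcal P(s,L)$ and that $g\ge1/(4A)$ on a cell $S$ of bandwidth $h$. Then, with $C=C(d,s,L,A)$,*
$$[f_S]_k\le C\big(e_{S,k,c}+h^sF(f_S)\big)\quad(k\ge0), \tag{3.4}$$
$$\Big|\int f_S\,dv-(\bar m_S-c)\Big|\le C\big(h^{s'}e_{S,0,c}+h^sF(f_S)\big). \tag{3.5}$$

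**Proof.** Write $f=f_S$ and $G=\mathcal R_Sg$. Let $\|u\|_{(k)}$ be the largest $C^s$ norm of the restrictions of $u$ to dyadic cubes of side $2^{-k}$, each rescaled to the unit cube.

Expand $u$ as a telescoping series of its piecewise Taylor polynomials of degree $q$ at levels $i\ge k$. The term of level $i$ has supremum norm at most $C2^{-(i-k)s}\|u\|_{(k)}$. Hence
$$\Big|\int fu\Big|\le C2^{ks}F(f)\,\|u\|_{(k)}. \tag{3.6}$$

We have $G(v)=\tilde G(hv)$, where $\tilde G$ and $1/\tilde G$ have $C^s$ norm at most $C$ on $[0,h]^D$. Let $T_k$ be the piecewise Taylor polynomial of $1/G$ of degree $q$ at level $k$. Then $\|T_k\|_\infty\le C$ and $\|1/G-T_k\|_{(k)}\le C(h2^{-k})^s$. For a test function $\varphi$ from the definition of $[f]_k$, write
$$\int f\varphi=\int(fG)\,T_k\varphi+\int f\cdot G\,(1/G-T_k)\,\varphi .$$
Since $T_k\varphi\in V_k$, the first term is at most $Ce_{S,k,c}$ in absolute value. By (3.6), the second is at most $Ch^sF(f)$. This proves (3.4).

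For (3.5), take $k=0$ and $\varphi=1$. We have $\int fG/\bar g_S=\bar m_S-c$, and the polynomial $T_0-1/\bar g_S$ is bounded by $Ch^{s'}$. □

Monotonicity enters as follows. Suppose that the apex is an $a$-mode, that $S$ and $S'$ have the same $Q$, and that $I$ lies to the left of $I'$. Then $f_S\ge f_{S'}$ pointwise, because each value is a weighted average along one ray. Therefore, for all $k$,
$$\big|[f_S]_k-[f_{S'}]_k\big|\le\|f_S-f_{S'}\|_1=\int(f_S-f_{S'})\le[f_S]_0+[f_{S'}]_0 . \tag{3.7}$$
So the fine angular structure in a small cell can be read off a large cell, which contains many more observations.

**Lemma 3.4** *Assume that $P\in\mathcal P(s,L)$ and that $\theta$ satisfies (2.2). Let $C_2,\varepsilon>0$. There are $\kappa,n_2$, depending only on $d,s,L,\alpha,a,p,A,C_2,\varepsilon$, such that the following holds for $n\ge n_2$, outside an event of probability at most $\varepsilon$. If*
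$$|\hat\jmath-\log_2(1/b_n)|\le C_2, \tag{3.8}$$
*then no grid cube whose midpoint $x$ satisfies $\kappa\rho_n\le\|x-\theta\|\le a$ is retained.*

**Proof.** Choose $0<\tau\le\min(a,1/A)/8$, depending only on the listed parameters, such that $g\ge1/(2A)$ on $U_{8\tau}(\theta)$. We use one large value of $l$, fixed before $\kappa\ge1$ and $n_2$, and put $\eta:=2^{-ls'}$. Constants $C$ do not depend on $l$, while constants $C_l$ may.

*Step 1: the good event.* Cells are intersections of $2d$ half-spaces, so they form a VC class. The maximal inequality for VC classes with an envelope [VW96, Theorems 2.6.7 and 2.14.1] gives
$$E\sup_{S\subset U_r(\theta)}\Big|\sum_{i\in\text{block }1}(Y_i-m(X_i))1_S(X_i)\Big|\le C\sqrt{nr^d}.$$
Apply Markov's inequality at $r=b_n,2b_n,4b_n,\dots$. With probability at least $1-\varepsilon/2$, the supremum is at most
$$C(r/b_n)^{p/2}\sqrt{nr^d}\quad\text{for all }r\ge b_n. \tag{3.9}$$
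We work on the event where (3.1), (3.8) and (3.9) hold.

*Step 2: a competing law.* Suppose that the cube with midpoint $x$ is retained and that $R:=\|x-\theta\|\in[\kappa\rho_n,a]$. Translate the compatible law by at most $n^{-5}$ to obtain $P^*\in\mathcal P(s,L)$ for which $x$ itself is an $a$-mode. Starred quantities refer to $P^*$.

For admissible $(S,k)$ and $\varphi\in V_k$ with $\|\varphi\|_2\le1$, the function $|S|^{-1}1_S\,\varphi\circ v$ has total variation at most $C2^{kD/2}2^k/h\le Cn^4$. Thus the translation changes $e_{S,k,c}$, $\bar g_S$ and $\bar g_S\bar m_S$ by $O(1/n)$. Consequently, for all cells with apex $x$,
$$|\bar g^*_S-\bar g_S|\le C\sigma_{S,0},\qquad e^*_{S,k,c}\le e_{S,k,c}+C\sigma_{S,k}. \tag{3.10}$$
For inadmissible pairs this is trivial, since these parameters are at most $L$. Fix $c$ within $1/n$ of $m(\theta)$.

*Step 3: a chain of cells.* In Steps 3–5 assume $R\le\tau$. Let $S_1$ be a cell of type $(j,l)$ with apex $x$ that contains $\theta$. For every $i\ge0$ with $R_i:=2^iR\le4\tau$, put
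$$S_i:=x+2^{i-1}(S_1-x).$$
These are cells with the same $Q$. They lie in $U_{2R_i}(\theta)$, and their bandwidths satisfy $2^{-l-2}R_i\le h_i\le2^{-l-1}R_i$. Moreover,
$$\sigma_{S_i,0}\le C_l\,b_n^p\log n\to0 .$$
For large $l$ and $n$, (3.10) and the Hölder condition give $g^*\ge1/(4A)$ on all $S_i$. Also $N_{S_i}\ge nh_i^d/C$ by (3.1). By (2.2) and (3.10),
$$e^*_{S_i,k,c}\le C(R_i^p+\sigma_{S_i,k}). \tag{3.11}$$

Put $H_k:=(t_k2^{kD/2}/n)^{1/(2p+d)}$. Then $\sigma_{S_i,k}\le C_lH_k^p$ whenever $R_i\ge H_k$. We claim that
$$\sum_{k\ge0}2^{-ks}\min(1,H_k^p)\le Cu_n,\qquad u_n:=b_n^p\log^2n+\delta_n^s. \tag{3.12}$$
The terms with $2^k>1/\delta_n$ sum to $O(\delta_n^s)$. For the others, let $\gamma:=pD/(4p+2d)$.

If $s\ge\gamma$, we use $H_k^p\le2^{k\gamma}b_n^p\log n$ for each of the $O(\log n)$ terms.

If $s<\gamma$, the terms with $2^{kD}\ge n^{3/2}$ have $H_k^p=(2^k\delta_n)^\gamma$. They form a geometric sum of order at most $\delta_n^s$. The remaining terms contribute at most
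$$C\delta_n^s(n^{3/(2D)}\delta_n)^{\gamma-s}\log n=o(\delta_n^s).$$
This proves (3.12).

*Step 4: the competitor cannot be rough.* Write $f_i:=f^*_{S_i}$, $F_i:=F(f_i)$ and $\beta_i:=[f_i]_0$. From (3.4), (3.11) and (3.7),
$$\beta_i\le C(R_i^p+\eta F_i)+C_lu_n,\qquad F_i\le F_0+C(\beta_0+\beta_i).$$
Insert the second inequality into the first, and use the first with $i=0$. For large $l$ we obtain
$$\beta_i\le C(R_i^p+\eta F_0)+C_lu_n,\qquad F_i\le C(F_0+R_i^p)+C_lu_n. \tag{3.13}$$

If $H_k\le\tau$, take the first $i$ with $R_i\ge H_k$. It belongs to the chain, and $R_i\le R+2H_k$. By (3.7), (3.4), (3.11) and (3.13),
$$[f_0]_k\le[f_i]_k+\beta_0+\beta_i\le C(R^p+\eta F_0)+C_l\big(\min(1,H_k^p)+u_n\big).$$
If $H_k>\tau$, the final bound also holds, because $[f_0]_k\le1$.

Multiply by $2^{-ks}$, sum, and apply (3.12). For large $l$, the term $C\eta F_0$ is absorbed on the left. With (3.13) this gives
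$$F_0+F_1\le CR^p+C_lu_n.$$
Since $\int f_1\le\int f_0$, inequality (3.5) now yields
$$\bar m^*_{S_1}-\bar m^*_{S_0}\le C\eta R^p+C_l\big(R^{s'}b_n^p\log^2n+(R\delta_n)^s\big). \tag{3.14}$$

*Step 5: the data show an increase.* Points of $S_1$ are within $5\cdot2^{-l}R$ of $\theta$. Points of $S_0$ are within $3R/4$ of $x$, hence at least $R/4$ away from $\theta$. For large $l$, therefore,
$$\inf_{S_1}m-\sup_{S_0}m\ge(R/4)^p/(2A).$$
By (3.9), the noise in $\hat m_{S_0}$ and $\hat m_{S_1}$ is at most
$$C_l(R/b_n)^{p/2}(nR^d)^{-1/2}\le C_l(Rb_n)^{p/2}.$$
By (3.8), both cells have $\lambda_S\le C_l(R/b_n)^p$. So the tolerance in (3.3) obeys the same bound, as does the translation error $O(1/n)$. Thus
$$\bar m^*_{S_1}-\bar m^*_{S_0}\ge(R/4)^p/(2A)-C_l(Rb_n)^{p/2}.$$

Compare this with (3.14) and divide by $R^p$. Since $s'\le p$ and $R\ge b_n$, for large $l$ we get
$$\frac{4^{-p}}{4A}\le C_l\big((b_n/R)^{p/2}+b_n^{s'}\log^2n+\delta_n^sR^{s-p}\big).$$
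The first term in the bracket is at most $\kappa^{-p/2}$, and the second tends to zero. The third is at most $\kappa^{s-p}$ if $s<p$, and at most $\delta_n^s$ otherwise. For large $\kappa$ and $n$ this is a contradiction.

*Step 6: distant points.* Let $R>\tau$. Take $S_1\ni\theta$ as before. Let $S_0$ be the cell with the same $Q$ that contains the point of the segment $[x,\theta]$ at distance $\tau/2$ from $\theta$.

For large $l$, both cells lie in $U_\tau(\theta)$, the interval of $S_0$ lies to the left of that of $S_1$, and $\inf_{S_1}m-\sup_{S_0}m\ge1/C$. Their bandwidths lie in $[1/C_l,2^{-l}]$. As in Step 3, $g^*\ge1/(4A)$ on both cells. By (3.9) and (3.3),
$$\bar m^*_{S_1}-\bar m^*_{S_0}\ge1/C-o(1).$$
On the other hand, monotonicity and (3.5), with the trivial bounds on $e$ and $F$, show that this difference is at most $C\eta$. For large $l$ and $n$ we again have a contradiction. □

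**Theorem 3.5** *Let $a=1$ and let $\hat\jmath$ be given by (5.1). The set $\mathcal C_n$ depends only on the data and on $d,s,L,\alpha$. It is a UCS of level $1-\alpha$ for $\mathcal P(s,L)$ for every $n$. For all $p\ge1$, $A\ge1$ and $\varepsilon>0$ there is $\kappa$ such that*
$$\inf_{n\ge3}\ \inf_{P\in\mathcal P(s,L,p,A)}P\big(\mathcal C_n\subset U_{\kappa\rho_n}(\theta)\big)\ge1-\varepsilon .$$

**Proof.** Coverage is Lemma 3.2. For large $n$, the size bound follows from Lemma 3.4 and Lemma 5.2 below, since $n^{-5}\le\rho_n$. The finitely many other $n$ are handled by increasing $\kappa$. □

If there are several centres, the whole set of centres can be covered. Construct $\mathcal C_n$ with $\alpha/(2d)$ in place of $\alpha$ and take its bounding box. Then apply Lemma 3.2 to centres whose coordinates approach the $2d$ extreme values.

For $d=1$, the cells are intervals and $\bar m^*_{S_1}\le\bar m^*_{S_0}$ holds outright. The statistics $\hat e$ can then be omitted, and the same proof gives the radius $n^{-1/(2p+1)}$ for every $s>0$.

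## 4. Optimality of the convergence rate

In this section the origin is placed at the midpoint of $\chi$. Let $g_0$ be a smooth, compactly supported density that is constant on the Euclidean unit ball. Let $P_0$ have design density $g_0$, binary responses, and regression function
$$m_0(y)=\tfrac12-\mu(|y|).$$

For $s\le1$ take $\mu(t)=\min(t,1)^p/4$. For $s>1$ modify this function by keeping $\mu(0)=0$ and setting its derivative to zero on all intervals $[4^{-i}/2,4^{-i}]$, $i\ge0$. In both cases $\mu(t)\asymp t^p$ on $[0,1]$ and $0\le\mu'(t)\le pt^{p-1}$. Hence $P_0\in\mathcal P(s,L,p,A)$ when $L$ and $A$ are large enough.

**Theorem 4.1** *Assume that $p\ge1$, $s>0$ and $L\ge\|g_0\|_{C^s}+1$. For every $\varepsilon>0$ there is $\kappa'>0$ such that every sequence of UCS of level $1-\alpha$ for $\mathcal P(s,L)$ satisfies*
$$\liminf_{n\to\infty}P_0(\operatorname{diam}\mathcal C_n\ge\kappa'\rho_n)\ge1-2\alpha-\varepsilon .$$

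**Proof.** We find laws in $\mathcal P(s,L)$ with centres on a sphere $|x|=\rho\asymp\rho_n$, such that a mixture of their $n$-fold products is within total variation $\varepsilon$ of $P_0^n$. Under $P_0$, the set $\mathcal C_n$ then meets this sphere with probability at least $1-\alpha-\varepsilon$. It also contains $0$ with probability at least $1-\alpha$, and the theorem follows.

If $s>s_*$, replace $m_0$ by $\min(m_0,\frac12-\mu(\rho))$. This function is quasi-concave and maximal on $\{|x|\le\rho\}$. The Kullback–Leibler divergence of the samples is at most $Cn\rho^{2p+d}$. So a small multiple of $b_n$ serves as $\rho$.

Now let $s\le s_*$. With small constants $\kappa_1,\kappa_2$, put $\delta:=(\kappa_1\log n/n^2)^{1/D}$. Let $\rho$ be the largest power of $1/4$ with
$$\rho^{p-s}\le\kappa_2\delta^s. \tag{4.1}$$
Then $\rho\asymp\rho_n$. Since $s<p/3$, we have $\rho\ge\delta^{1/2}$ for large $n$.

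*Step 1: random laws.* Take a maximal $\delta$-separated set $\{w_j\}$ in the Euclidean unit sphere. Choose smooth functions $\varphi_j$, supported within distance $2\delta$ of $w_j$, with $\sum_j\varphi_j^2=1$ and with derivatives of order $i\le q+1$ bounded by $C\delta^{-i}$. For independent random signs $\omega_j$, put $\xi:=\sum_j\omega_j\varphi_j$. Then
$$|\xi|\le C_3,\qquad E\xi(w)=0,\qquad E\xi(w)^2=1\quad\text{for every }w.$$

Fix a function $\zeta$ that is smooth on $(0,\infty)$, equals $r^s$ on $[0,\frac12]$, vanishes on $[\frac34,\infty)$, and satisfies $\int\zeta(r)r^Ddr=0$. With a small constant $\kappa_0$ and $\mu_0:=\mu(\frac14)$, put
$$\eta(r):=\kappa_0\delta^s\zeta(r),\qquad B(y):=\kappa_0\min\{\mu_0/2,\ (\mu_0-\mu(|y|))_+\}.$$
For $|x|=\rho$ and $y=x+rw$ with $|w|=1$ and $r>0$, define
$$g(y):=g_0(y)\big(1+\eta(r)\xi(w)\big),\qquad m(y):=m_0(y)+B(y)\big(\xi(w)-\eta(r)\big),$$
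and set $m(x):=1$. For small $\kappa_0$, $g$ is a density and $0\le m\le1$. Let $P_{x,\omega}$ be the corresponding law with binary responses. Averaging over the signs gives exactly
$$E_\omega\,g=g_0,\qquad E_\omega\,(gm)=g_0m_0. \tag{4.2}$$

The derivatives of $\eta\xi$ of order $i\le q+1$ are bounded by $C\kappa_0(r\delta)^{s-i}$. Those of order at most $q$ therefore extend continuously by zero at $x$. To bound the Hölder quotient, use $i=q+1$ when $|y-y'|\le r\delta/2$, and $i=q$ otherwise. We get $\|\eta\xi\|_{C^s}\le C\kappa_0$. Thus $P_{x,\omega}\in\mathcal P(s,L)$ for small $\kappa_0$.

*Step 2: $x$ is a centre.* Along a ray, $m$ is locally absolutely continuous in $r>0$. For $r\ge\rho$, the norm $|y|$ is non-decreasing. Moreover $|\partial_rB|\le\kappa_0\,\partial_r\mu(|y|)$, and $\eta'\ge0$ wherever $B>0$. Hence, for small $\kappa_0$,
$$\partial_rm\le-\big(1-\kappa_0(C_3+1)\big)\,\partial_r\mu(|y|)\le0 .$$

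For $r\le\rho$ and large $n$ we have $B=\kappa_0\mu_0/2$. Therefore
$$\partial_rm=\partial_rm_0-\tfrac12\kappa_0^2\mu_0s\,\delta^sr^{s-1},\qquad\partial_rm_0\le C\rho^{p-1}.$$
By (4.1) with small $\kappa_2$, this derivative is non-positive if $s\le1$ or $r\ge\rho/2$. In the remaining case, $|y|$ can decrease only while it lies in $[\rho/2,\rho]$. There $\mu$ is constant, so $\partial_rm_0\le0$. This proves that $x$ is a centre.

*Step 3: correlation between two apexes.* We use the second moment method (see [IS03]). The function $f_{x,\omega}:=dP_{x,\omega}/dP_0-1$ is quadratic in the signs. By (4.2), its mean over the signs is zero. Hence
$$f_{x,\omega}=\sum_T\omega_Tf_{x,T},\qquad\omega_T:=\prod_{j\in T}\omega_j,$$
where $T$ ranges over singletons and pairs of indices with overlapping supports. The function $f_{x,T}$ is bounded by $C$ and vanishes unless $X$ lies in
$$\Gamma_{x,T}:=\Big\{x+rw:\ 0<r\le\tfrac34,\ w\in\bigcap_{j\in T}\operatorname{supp}\varphi_j\Big\}.$$
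For fixed $x$, these cones have bounded overlap.

For two apexes $x,x'$, let $W$ be the matrix with entries $n\langle f_{x,T},f_{x',T'}\rangle_{L^2(P_0)}$. The entries are bounded in absolute value by $Cn|\Gamma_{x,T}\cap\Gamma_{x',T'}|$. The absolute row and column sums, and hence the operator norm, are therefore $O(n\delta^D)=o(1)$.

The squared Frobenius norm is at most $Cn^2$ times the measure of the pairs $(y,y')$ that share a cone for each of the two apexes. Given $y$, such a $y'$ lies within $C\delta$ of both lines $yx$ and $yx'$. If these lines meet at angle $\vartheta$, the possible $y'$ have volume at most $C\delta^D\min(1,\delta/\sin\vartheta)$.

For $x\ne x'$, the area formula for a triangle gives $\sin\vartheta\ge|x-x'|\operatorname{dist}(y,\ell)$, where $\ell$ is the line $xx'$. Use $\min(1,u)\le\sqrt u$ and the local integrability of $\operatorname{dist}(\cdot,\ell)^{-1/2}$. We obtain, also for $x=x'$,
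$$\|W\|_F^2\le C\kappa_1\log n\cdot\min\big\{1,(\delta/|x-x'|)^{1/2}\big\}. \tag{4.3}$$
The constant $C$ does not depend on $\kappa_1$.

Let $\sigma,\sigma'$ be independent vectors of independent signs, let $Z$ be standard Gaussian, and let $V$ be a matrix with $\|V\|_{op}^2\le\frac12$. Then
$$Ee^{\sigma^\top V\sigma'}\le Ee^{|V\sigma'|^2/2}=Ee^{Z^\top V\sigma'}\le Ee^{|V^\top Z|^2/2}\le e^{\|V\|_F^2}.$$
Each $T$ meets only boundedly many others. So the sets $T$ can be divided into a bounded number of classes of pairwise disjoint sets. Within a class, the $\omega_T$ are independent signs. Hölder's inequality over pairs of classes now gives, for independent $\omega,\omega'$ and large $n$,
$$E\big(1+\langle f_{x,\omega},f_{x',\omega'}\rangle\big)^n\le E\exp\big(n\langle f_{x,\omega},f_{x',\omega'}\rangle\big)\le\exp(C\|W\|_F^2). \tag{4.4}$$

*Step 4: mixing over apexes.* Place $M:=\lfloor\delta^{-1/4}\rfloor$ equally spaced apexes on a circle of radius $\rho$ about the origin. Their mutual distances are at least $\delta^{3/4}$. Let $\bar P$ be the average of $P_{x,\omega}^n$ over apexes and signs. By (4.3) and (4.4),
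$$E_0\Big(\frac{d\bar P}{dP_0^n}\Big)^2\le\frac{n^{C\kappa_1}}M+\exp\big(C\kappa_1\delta^{1/8}\log n\big).$$
If $C\kappa_1<1/(2D)$, the right side tends to one. The total variation distance between $\bar P$ and $P_0^n$ therefore tends to zero. □

## 5. Approximation of several modes

Lemmas 3.2 and 3.4 do not require the true function to be unimodal. The same construction therefore locates all local peaks with a prescribed range $a$.

**Theorem 5.1** *Assume that $P\in\mathcal P(s,L)$, that $m$ is continuous, and that $g>0$ on $[-1,2]^d$. Suppose that the $a$-modes are $\theta_1,\dots,\theta_M$, that they are peaks of a common order $p\ge1$, and that they include all maximizers of $m$ on $\chi$. Let $\hat\jmath$ be given by (5.1).*

*Then, for every $n$, $\mathcal C_n$ contains all the $\theta_i$ with probability at least $1-M\alpha$. For every $\varepsilon>0$ there is $\kappa$ such that*
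$$\liminf_{n\to\infty}P\Big(\mathcal C_n\subset\bigcup_{i\le M}U_{\kappa\rho_n}(\theta_i)\Big)\ge1-\varepsilon .$$

**Proof.** Coverage follows from Lemma 3.2. Lemmas 3.4 and 5.2 handle the apexes in $\bigcup_iU_a(\theta_i)$.

Let $x_0$ belong to the closure of the rest of $\chi$. It is not an $a$-mode. By continuity, there are $\|w\|=1$ and $0<r_0<r_1<a$ with $m(x_0+r_0w)<m(x_0+r_1w)$. For apexes near $x_0$, take two cells with a common $Q\ni w$ whose intervals contain $r_0$ and $r_1$. For a large fixed $l$, the argument of Step 6 in Lemma 3.4 excludes all these apexes once $n$ is large. By compactness, finitely many such neighbourhoods suffice. □

**Choice of the bandwidth.** All bandwidths enter $\mathcal C_n$. The integer $\hat\jmath$ only decides where most of the error probability is spent. To avoid a loss in the rate, $2^{-\hat\jmath}$ should be of order $b_n$, although $p$ is unknown.

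Consider the dyadic subcubes $\Delta$ of $\chi$ with side at least $1/n$. Let $N_\Delta$ and $\hat m_\Delta$ be their counts and mean responses in block 3, and put $\epsilon_\Delta:=\sqrt{d\log n/N_\Delta}$. Let $\hat\Delta$ maximize $\hat m_\Delta-2\epsilon_\Delta$ among the non-empty cubes. Define
$$\hat\jmath:=\Big\lfloor\frac{\log n}{\log(n/\log n)}\cdot\frac1d\log_2\frac n{N_{\hat\Delta}}\Big\rfloor, \tag{5.1}$$
and put $\hat\jmath:=0$ if all cubes are empty.

**Lemma 5.2** *There is $C_2$ such that (3.8) holds with probability tending to one, uniformly over $\mathcal P(s,L,p,A)$. The same holds, with its own $C_2$, for each law satisfying the assumptions of Theorem 5.1.*

**Proof.** Let $\theta$ be a peak that maximizes $m$ on $\chi$. In both cases,
$$P\big(X\in\chi,\ m(X)\ge m(\theta)-t\big)\le Ct^{d/p}\quad(t>0). \tag{5.2}$$
Near the maximizers this follows from (2.2). Elsewhere $m$ stays a fixed amount below $m(\theta)$, by star-unimodality or by compactness.

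Hoeffding's and Bernstein's inequalities show that, with probability tending to one, all cubes satisfy
$$|N_\Delta-\nu P(X\in\Delta)|\le\tfrac12\nu P(X\in\Delta)+C\log n,$$
and all non-empty cubes satisfy $|\hat m_\Delta-\bar m_\Delta|\le\epsilon_\Delta$.

Put $\tilde b:=(\log n/n)^{1/(2p+d)}$. A cube that contains $\theta$ and has side of order $\tilde b$ satisfies $\hat m_\Delta-2\epsilon_\Delta\ge m(\theta)-C\tilde b^p$. Consequently
$$\big(m(\theta)-\bar m_{\hat\Delta}\big)+\epsilon_{\hat\Delta}\le C\tilde b^p.$$
The bound on $\epsilon_{\hat\Delta}$ gives $N_{\hat\Delta}\ge n\tilde b^d/C$. By Markov's inequality, at least half of the mass of $\hat\Delta$ lies in $\{m\ge m(\theta)-2C\tilde b^p\}$. So (5.2) gives $N_{\hat\Delta}\le Cn\tilde b^d$. Hence
$$\frac1d\log_2\frac n{N_{\hat\Delta}}=\frac{\log_2(n/\log n)}{2p+d}+O(1),$$
and (3.8) follows. □

## Appendix

The table lists the critical smoothness $s_*$. Above it, the unknown design costs nothing in the rate. In particular, for quadratic peaks a Hölder bound of exponent $2/3$ suffices in every dimension.

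| | $d=2$ | $d=3$ | $d=5$ | $d\to\infty$ |
|---|---|---|---|---|
| $p=1$ | 1/9 | 1/6 | 2/9 | 1/3 |
| $p=2$ | 2/13 | 1/4 | 4/11 | 2/3 |
| $p=4$ | 4/21 | 1/3 | 8/15 | 4/3 |

The constants $C_1$ and $n_1$ can be traced through the proof of Lemma 3.1. We have not optimized them, and we do not claim that $\mathcal C_n$ can be computed efficiently.
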